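# The Price of Consistency in Componentwise Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise model selection aims to select one part of a model consistently, as BIC does, while estimating another part at the minimax rate, as AIC does. We study when this is possible and what it costs otherwise. For normal linear mixed models with known dispersion parameters, refitted by best linear unbiased prediction, we find the smallest maximum risk among selectors with error probability of order $\alpha$. The formula is exact to first order as $\alpha\to0$, uniformly over designs, components and candidate lists, provided the candidates can be told apart at a slightly more demanding level. Candidates may treat effects as absent, random or fixed. In this setting, either a consistent selector is asymptotically minimax, or every consistent selector misses the minimax rate, and one eigenvalue ratio decides which. With known variance ratios, we obtain a similar dichotomy for restricted likelihood estimation of the error variance. For convex non-normal random-effects models whose fits have affine pseudo-true values, we bound the price from both sides in any norm.

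*Key words and phrases:* AIC; BIC; Consistency; Degrees of freedom; Fixed and random effects; Minimax risk

## 1. Introduction

In regression, the Akaike information criterion (AIC; Akaike, 1973) leads to minimax-rate estimation, and the Bayesian information criterion (BIC; Schwarz, 1978) identifies the true model. Yang (2005) proved that no procedure does both. Lee and Choi (2026) proposed to divide the work between components of a random-effects model. Their generalized AIC (GAIC) applies AIC to the component of interest $\boldsymbol\psi$ and BIC to the remaining component. Their theorems concern the bias of the criteria and their relation to BIC, but not the risk of the resulting estimator. This leaves the question behind the proposal: **can one component be selected consistently while another is estimated optimally?**

Earlier work mainly treats a target of fixed dimension. Leeb and Pötscher (2005) and Casella and Consonni (2009) explained the conflict through local alternatives. Van Erven, Grünwald and de Rooij (2012) avoided it by using cumulative risk. Van der Pas and Grünwald (2018) obtained consistency at the cost of a $\log\log n$ factor in nested exponential families. Bickel (1984), Brown and Low (1996) and Armstrong, Kline and Sun (2024) studied the cost of doing well at a submodel. In the other direction, Stone (1979) noted that AIC can be consistent when the difference in dimension grows. We know of no necessary and sufficient condition for a general component, and of no exact price at this generality.

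In this paper, we give both for linear mixed models with known dispersion parameters (Section 3). The price is the amount by which a null quantile of a Hausman-type statistic exceeds the AIC threshold of twice its degrees of freedom. Section 4 treats the dispersion as the component of interest, where parameter orthogonality turns out to be insufficient. Section 5 treats non-normal random effects. In Sections 3 and 4 we also show that the BIC step of GAIC can fail even when the two aims are compatible.

## 2. Mixed models and their candidate models

### 2.1 Preliminaries and notation

Consider the linear mixed model (LMM)

$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf Z\mathbf v+\mathbf e,\qquad \mathbf v\sim N(0,\boldsymbol\Lambda),\quad \mathbf e\sim N(0,\phi\mathbf I_n),\tag{2.1}$$

where $\mathbf v$ and $\mathbf e$ are independent and $\mathbf X$ has full column rank $p$. Let $\boldsymbol\Sigma=\mathbf Z\boldsymbol\Lambda\mathbf Z^\top+\phi\mathbf I_n$. The component of interest is $\boldsymbol\psi=\mathbf C_1\boldsymbol\beta+\mathbf C_2\mathbf v$, for arbitrary known matrices $\mathbf C_1$ and $\mathbf C_2$.

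The full model $M_0$ leaves $\boldsymbol\beta$ free. For $k=1,\dots,K$, the candidate $M_k$ states that

$$\boldsymbol\beta=\mathbf b+\mathbf u,\qquad \mathbf b\in\mathcal B_k,\quad \mathbf u\sim N(0,\boldsymbol\Lambda_k).\tag{2.2}$$

Here $\mathcal B_k$ is a linear subspace, $\mathbf b$ is fixed and unknown, and $\mathbf u$ is independent of $(\mathbf v,\mathbf e)$. The matrix $\boldsymbol\Lambda_k$ may be singular or zero. Thus each block of effects may be absent, random or fixed, as in models M1, M3 and M2 of Lee and Choi (2026). We put $\mathcal B_0=\mathbb R^p$ and $\boldsymbol\Lambda_0=0$.

Let $P_{k,\mathbf b}$ denote the law under (2.2), and let $\hat{\boldsymbol\psi}_k$ be the best linear unbiased predictor (BLUP) under $M_k$. The dispersion parameters $\phi,\boldsymbol\Lambda,\boldsymbol\Lambda_k$ are known until Section 3.3. We write $L=\log(1/\alpha)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. All proofs are given in the Supplementary Materials below.

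### 2.2 Risk, selection error and gain

A selector $\hat k$ is a possibly randomized function of $\mathbf y$ with values in $\{0,\dots,K\}$. Fix nonempty sets $\Theta_k\subset\mathcal B_k$ on which correct selection is required. They may be single points, or sets with coefficients bounded away from zero. The maximum risk and the selection error are

$$\mathcal R(\hat k)=\sup_{\boldsymbol\beta}E_{\boldsymbol\beta}\|\hat{\boldsymbol\psi}_{\hat k}-\boldsymbol\psi\|^2,\qquad 
\operatorname{err}(\hat k)=\max_k\sup_{\mathbf b\in\Theta_k}P_{k,\mathbf b}(\hat k\ne k).$$

A sequence of selectors is *consistent* if its error tends to zero. We write $\operatorname{err}_\epsilon(\hat k)$ for the error when the selector is applied to $\mathbf y+\epsilon^{1/2}\mathbf w$, with $\mathbf w\sim N(0,\boldsymbol\Sigma)$ independent of $\mathbf y$.

Let $\mathbf V_k$ be the covariance of $\hat{\boldsymbol\psi}_k-\boldsymbol\psi$ under $M_k$, and assume that $T=\operatorname{tr}\mathbf V_0>0$. The *gain* from $M_k$ is

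$$\boldsymbol\Gamma_k=\mathbf V_0-\mathbf V_k .$$

Let $d_k$ be its trace, $\gamma_k$ its largest eigenvalue, and $\gamma=\max_k\gamma_k$.

Put $\mathbf J=\mathbf X^\top\boldsymbol\Sigma^{-1}\mathbf X$, and let $\hat{\boldsymbol\beta}$ be the generalized least squares estimator. Define

$$\mathbf x=\mathbf J^{1/2}\hat{\boldsymbol\beta},\qquad \mathbf m=\mathbf J^{1/2}\boldsymbol\beta,\qquad \mathbf z=\mathbf x-\mathbf m\sim N(0,\mathbf I_p).$$

The residual $\mathbf y-\mathbf X\hat{\boldsymbol\beta}$ has a fixed law and is independent of $(\mathbf m,\mathbf z)$. The following reduction is standard, and it contains the covariance identity of Hausman (1978).

**Lemma 1.** *There are matrices $\mathbf A$ and $0\preceq\mathbf W_k\preceq\mathbf I_p$, and a centred normal vector $\boldsymbol\eta$ independent of $(\mathbf y,\boldsymbol\beta)$, such that*

$$\hat{\boldsymbol\psi}_0-\boldsymbol\psi=\mathbf A\mathbf z+\boldsymbol\eta,\qquad \mathbf U_k:=\hat{\boldsymbol\psi}_0-\hat{\boldsymbol\psi}_k=\mathbf A\mathbf W_k\mathbf x,\qquad \boldsymbol\Gamma_k=\mathbf A\mathbf W_k\mathbf A^\top .$$

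*Under $M_k$, $\mathbf U_k\sim N(0,\boldsymbol\Gamma_k)$. The minimax risk over all predictors of $\boldsymbol\psi$ in $M_0$ is $T$.*

## 3. The price of consistency for fixed and random effects

### 3.1 The exact price

Let $q_k(\alpha)$ be the upper $\alpha$-quantile of $\|\mathbf U_k\|^2$ under $M_k$. This is the quantile of a sum of independent $\chi^2_1$ variables, weighted by the eigenvalues of $\boldsymbol\Gamma_k$. Define

$$\mathcal P(\alpha)=T+\max_{1\le k\le K}\{q_k(\alpha)-2d_k\}_+ .\tag{3.1}$$

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $\alpha_0>0$, depending on $\epsilon$ only, such that the following holds for all $\alpha\le\alpha_0$ and all models, components and candidates of Section 2.*

*(i) Every selector with $\operatorname{err}(\hat k)\le2\alpha$ satisfies $\mathcal R(\hat k)\ge(1-\epsilon)\mathcal P(\alpha)$.*

*(ii) From any pilot selector $\tilde k$ one can construct a selector $\hat k$ with*

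$$\mathcal R(\hat k)\le(1+\epsilon)\mathcal P(\alpha),\qquad \operatorname{err}(\hat k)\le\alpha+\alpha^{-\epsilon}\operatorname{err}_\epsilon(\tilde k).$$

Suppose that some pilot has $\operatorname{err}_\epsilon(\tilde k)\le\alpha^{1+\epsilon}$. This asks only slightly more than the selection task itself. Then the smallest maximum risk among selectors with error at most $2\alpha$ is within a factor $1\pm\epsilon$ of (3.1). No condition is placed on $n$, $p$, $K$, the dimension of $\boldsymbol\psi$, or the balance of the design.

The statistic $\|\mathbf U_k\|^2-2d_k$ is unbiased for the risk of $M_k$ minus that of $M_0$. It is therefore the AIC comparison for the component $\boldsymbol\psi$, in the form of the focused information criterion (Claeskens and Hjort, 2003). Formula (3.1) says that consistency is free up to the error level that this comparison reaches by itself. Beyond that level, each unit by which its threshold is raised costs one unit of risk, and to first order no other selector does better.

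The selector in (ii) is a smoothed version of a simple rule. The pilot, for example BIC, proposes $M_k$. The proposal is kept if

$$\|\hat{\boldsymbol\psi}_0-\hat{\boldsymbol\psi}_k\|^2\le\max\{2d_k,\;q_k(\alpha)\},\tag{3.2}$$

and $M_0$ is used otherwise. The lower bound comes from alternatives that add a further random effect to $M_k$.

### 3.2 When the two aims are compatible

For $\alpha<1/2$,

$$\max\{T,\;\gamma z_\alpha^2/2\}\le\mathcal P(\alpha)\le T+3\gamma\log(1/\alpha).\tag{3.3}$$

For a sequence of problems indexed by $n$, put $\kappa_n=\gamma/T$.

**Corollary 1.** *Suppose that some sequence of pilots has $\operatorname{err}_1(\tilde k)\to0$.*

*(i) If $\kappa_n\to0$, some consistent selector satisfies $\mathcal R(\hat k)/T\to1$.*

*(ii) Otherwise, every consistent selector satisfies $\limsup\mathcal R(\hat k)/T=\infty$.*

The total gain $d_k$ may thus be comparable to $T$ without causing a conflict. What matters is whether one contrast carries a nonvanishing fraction of $T$. In particular, under the assumption of Corollary 1:

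(i) For $\boldsymbol\psi=\mathbf X\boldsymbol\beta$ in ordinary regression with proper submodels, $\kappa_n=1/p$. With $p$ fixed, this is Yang's conflict.

(ii) For a scalar effect, $\kappa_n=\max_k(1-V_k/V_0)$. The aims are compatible only when every candidate is asymptotically useless for that effect.

(iii) For a treatment contrast, let $M_0$ have fixed block effects and $M_1$ random ones. Then $\kappa_n$ is the fraction of variance removed by recovering inter-block information (Yates, 1940). Unless it vanishes, a consistent choice between fixed and random destroys the minimax rate. Guggenberger (2010) found a related distortion of test size.

(iv) For subject-specific prediction, $\boldsymbol\psi=\mathbf X\boldsymbol\beta+\mathbf Z\mathbf v$ and $\mathbf V_k=\phi\mathbf H_k$, where $\mathbf H_k$ is the hat matrix. Let $\rho_k=\operatorname{tr}\mathbf H_k$ be the degrees of freedom of Vaida and Blanchard (2005) and Lee and Choi (2026). Then $T=\phi\rho_0$, $d_k=\phi(\rho_0-\rho_k)$ and $\kappa_n\le1/\rho_0$. Hence consistent selection among absent, random and fixed effects is asymptotically free whenever $\rho_0\to\infty$.

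Compatibility does not imply that BIC achieves it.

**Proposition 1.** *Suppose that $K=1$, $\boldsymbol\Lambda_1=0$, and $M_1$ removes $r\ge1$ coefficients. As $n\to\infty$, BIC has maximum risk at least $\{1-o(1)\}\,d_1(\log n)/4$.*

In this setting, BIC can attain the minimax rate only if $d_1/T\to0$, that is, only if selection saves a vanishing fraction of the risk. Rule (3.2) has no such restriction.

### 3.3 Estimated dispersion parameters and other fits

In practice the BLUP is replaced by another fit $\tilde{\boldsymbol\psi}_k$, which may use estimated dispersion parameters. We continue to evaluate $T$, $\kappa_n$ and $\hat{\boldsymbol\psi}_k$ at the true dispersion. Consider the following conditions. Probabilities are under $P_{k,\mathbf b}$, and limits are uniform in $k$ and $\mathbf b\in\Theta_k$.

(R1) For some constant $c$, $P\{\|\tilde{\boldsymbol\psi}_k-\hat{\boldsymbol\psi}_k\|^2+\|\tilde{\boldsymbol\psi}_0-\hat{\boldsymbol\psi}_0\|^2\le cT\}\to1$.

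(R2) $\sup_{\boldsymbol\beta}E_{\boldsymbol\beta}\|\tilde{\boldsymbol\psi}_0-\boldsymbol\psi\|^2=O(T)$.

(R3) Some statistic $\tilde T\ge0$ satisfies $P(\tilde T\ge T/2)\to1$ and $\sup_{\boldsymbol\beta}E_{\boldsymbol\beta}\tilde T=O(T)$.

**Proposition 2.** *Assume (R1)–(R3) and that a consistent selector exists. Some consistent selector gives $\tilde{\boldsymbol\psi}_{\hat k}$ maximum risk $O(T)$ if and only if $\kappa_n\to0$.*

These conditions hold when only the ratios $\boldsymbol\Lambda/\phi$ and $\boldsymbol\Lambda_k/\phi$ are known and $n-p\to\infty$. The BLUPs then do not involve $\phi$, and $T/\phi$ is known.

They also hold when dispersions are known, $p$ is fixed, $\boldsymbol\Lambda_k=0$, and AIC is applied inside the selected model, as in GAIC. Indeed, the submodel chosen by AIC moves the fitted value of $\mathbf m$ by at most $(2p)^{1/2}$, and hence moves the fit by at most $(2pT)^{1/2}$. So the AIC step does not remove the conflict.

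## 4. Selection of the mean for estimation of dispersion

The criterion RAIC of Lee and Choi (2026) selects $\boldsymbol\beta$ by BIC and estimates the dispersion by restricted maximum likelihood (REML). These two components are exactly orthogonal, so one might expect no conflict.

Let $\boldsymbol\Lambda/\phi$ be known, $\phi$ unknown and $\boldsymbol\Lambda_k=0$. Suppose that $M_k$ removes $r_k\ge1$ coefficients for $k\ge1$. Put $r_0=0$, $r=\max_kr_k$ and $\nu=n-p$. The REML estimator is $\hat\phi_k=\mathrm{RSS}_k/(\nu+r_k)$, where $\mathrm{RSS}_k$ is the generalized residual sum of squares. Selection error is now measured over nonempty sets of pairs $(\mathbf b,\phi)$. Let

$$\mathcal R_\phi(\hat k)=\sup_{\boldsymbol\beta,\phi}E(\hat\phi_{\hat k}/\phi-1)^2 .$$

The classical minimax value for this loss is $2/(\nu+2)$.

**Theorem 2.** *In this setting, suppose that $\nu\to\infty$ and that a consistent selector exists.*

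*(i) If $r/\nu\to0$, some consistent selector satisfies $\nu\mathcal R_\phi(\hat k)\to2$.*

*(ii) Otherwise, every consistent selector satisfies $\limsup\nu\mathcal R_\phi(\hat k)=\infty$.*

*(iii) If $K=1$, $p/n\to0$ and $r\log n/n^{1/2}\to\infty$, then BIC satisfies $\nu\mathcal R_\phi(\hat k)\to\infty$.*

Thus orthogonality protects the dispersion until $r$ is of order $\nu$, and no further. The BIC step loses this protection much earlier.

## 5. Non-normal random effects

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent clusters with common density $p_\theta$, where $n$ is even. Assume that $\theta$ ranges over a convex set $\Theta$ and that $\theta\mapsto p_\theta$ is affine. The main example is

$$p_\theta(\mathbf y)=\int f(\mathbf y\mid\mathbf v)\,d\theta(\mathbf v),$$

with an unspecified joint law $\theta$ for the random effects. These may enter both the mean and the dispersion, and they may be correlated.

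The component $\boldsymbol\psi(\theta)$ is affine, with values in a finite-dimensional space carrying any norm $\|\cdot\|$. The candidates are nonempty convex sets $\Theta_1,\dots,\Theta_K\subset\Theta$, defined for example by linear moment constraints or by the support of $\theta$. Selection error is measured on these sets and on an arbitrary $\Theta_0\subset\Theta$.

Each fit $\hat{\boldsymbol\psi}_k$ may be nonlinear, but must estimate an affine pseudo-true value $\boldsymbol\psi_k(\theta)$, with $\boldsymbol\psi_0=\boldsymbol\psi$. That is, for some $S>0$,

$$E_\theta\|\hat{\boldsymbol\psi}_k-\boldsymbol\psi_k(\theta)\|^2\le S^2\qquad(\theta\in\Theta,\ 0\le k\le K).\tag{5.1}$$

Write $\mathbf b_k=\boldsymbol\psi_k-\boldsymbol\psi$ and $\mathcal R_1(\hat k)=\sup_\theta E_\theta\|\hat{\boldsymbol\psi}_{\hat k}-\boldsymbol\psi(\theta)\|$. With $\lambda=1/L$, define

$$D(\theta,\theta')=n\Big(1-\int p_\theta^{1-\lambda}p_{\theta'}^{\lambda}\Big),$$

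$$\omega(\alpha)=\max_{k\ge1}\sup\{\|\mathbf b_k(\theta)\|:\theta\in\Theta,\ \theta'\in\Theta_k,\ D(\theta,\theta')\le1\}.$$

Moduli of this kind govern estimation and adaptation for scalar linear functionals (Donoho and Liu, 1991; Cai and Low, 2005). Divergences of order $1/L$ govern asymmetric tests of simple hypotheses (Pensia, Jog and Loh, 2024). Juditsky and Nemirovski (2021) used tests between convex sets to aggregate estimators in general norms. We combine these ideas for a list of candidates of any length.

**Theorem 3.** *Let $\alpha\le e^{-2}$ and assume the setting of this section.*

*(i) Every selector with error at most $\alpha$ satisfies $\mathcal R_1(\hat k)\ge\omega(\alpha)/80-S$.*

*(ii) If some pilot based on $n/2$ clusters has error at most $\alpha/3$, then some selector with error at most $\alpha$ satisfies $\mathcal R_1(\hat k)\le C\{S+\omega(\alpha)\}$, where $C$ is universal.*

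*Consequently, suppose that $S$ has the order of the minimax risk $R_n$ and that a consistent half-sample pilot exists. Then consistency is compatible with risk $O(R_n)$ if and only if*

$$\sup_\alpha\limsup_n\omega_n(\alpha)/R_n<\infty .$$

In these models, therefore, a two-point argument of the kind used by Yang (2005) is the only possible obstruction.

As an example, suppose that each $\mathbf b_k$ vanishes on $\Theta_k$ and is the mean of a function of one cluster with norm at most a constant $c$. Then $\omega(\alpha)\le2c(L/n)^{1/2}$. Under the assumptions of the last part of Theorem 3, the aims are then compatible whenever $n^{1/2}R_n\to\infty$.

## 6. Concluding Remarks

Assigning AIC and BIC to different components does not by itself reconcile them. In the LMM, compatibility is decided by the largest gain in a single contrast, relative to the minimax risk. Under our assumptions, it holds for subject-specific prediction with diverging degrees of freedom. It fails for a single effect whose precision depends appreciably on the selected model. When it holds, it is achieved by checking a consistent proposal against the full-model fit.

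The exact constant in Theorem 1 requires known dispersion parameters. For estimated ones we have proved only the rate statement of Proposition 2, under (R1)–(R3). Theorem 3 does not cover parametric families of random-effect distributions that are not convex. An exact price for such hierarchical models remains open.

## Supplementary Materials

### S1. Proof of Lemma 1

We have $E(\boldsymbol\psi\mid\mathbf y,\boldsymbol\beta)=\mathbf C_1\boldsymbol\beta+\mathbf C_2\boldsymbol\Lambda\mathbf Z^\top\boldsymbol\Sigma^{-1}(\mathbf y-\mathbf X\boldsymbol\beta)$, and $\hat{\boldsymbol\psi}_0$ is this expression at $\hat{\boldsymbol\beta}$. The first identity follows with

$$\mathbf A=(\mathbf C_1-\mathbf C_2\boldsymbol\Lambda\mathbf Z^\top\boldsymbol\Sigma^{-1}\mathbf X)\mathbf J^{-1/2},\qquad \boldsymbol\eta=E(\boldsymbol\psi\mid\mathbf y,\boldsymbol\beta)-\boldsymbol\psi .$$

Let the columns of $\mathbf N$ be a basis of the orthogonal complement of $\mathbf J^{1/2}\mathcal B_k$. Put

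$$\boldsymbol\Omega_k=\mathbf I_p+\mathbf J^{1/2}\boldsymbol\Lambda_k\mathbf J^{1/2},\qquad \mathbf W_k=\mathbf N(\mathbf N^\top\boldsymbol\Omega_k\mathbf N)^{-1}\mathbf N^\top,$$

with $\mathbf W_k=0$ if the complement is trivial. Then $0\preceq\mathbf W_k\preceq\boldsymbol\Omega_k^{-1}\preceq\mathbf I_p$ and $\mathbf W_k\boldsymbol\Omega_k\mathbf W_k=\mathbf W_k$.

Under $M_k$, $\mathbf x\sim N(\mathbf J^{1/2}\mathbf b,\boldsymbol\Omega_k)$. The linear statistics with mean zero for all $\mathbf b$ are generated by $\mathbf N^\top\mathbf x$ and the residual. Every linear unbiased predictor differs from $\hat{\boldsymbol\psi}_0$ by such a statistic. The best one subtracts the regression of $\mathbf A\mathbf z+\boldsymbol\eta$ on them, which is $\mathbf A\mathbf W_k\mathbf x$. This regression has covariance $\mathbf A\mathbf W_k\mathbf A^\top$ and is uncorrelated with the remaining error. This gives $\boldsymbol\Gamma_k$.

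Finally, $\hat{\boldsymbol\psi}_0$ has constant risk $T$. The Bayes risk under $\mathbf m\sim N(0,t\mathbf I_p)$ is $E\|\boldsymbol\eta\|^2+t(1+t)^{-1}\operatorname{tr}\mathbf A\mathbf A^\top$, which tends to $T$ as $t\to\infty$. ∎

### S2. Proof of Theorem 1

We use one elementary fact. A normal vector $\mathbf G$, centred or not, satisfies $E\|\mathbf G\|^4\le3(E\|\mathbf G\|^2)^2$, by the scalar case and Minkowski's inequality. Hence, for any event $\mathcal E$,

$$E(\|\mathbf G\|^21_{\mathcal E})\ge\big[1-\{3P(\mathcal E^c)\}^{1/2}\big]E\|\mathbf G\|^2 .\tag{S.1}$$

**Part (i).** The lower bound combines the mixture method of minimax testing (Ingster and Suslina, 2003) with a Chernoff–Stein change of measure.

By Lemma 1, $\mathcal R(\hat k)\ge T$. It suffices to fix $k$ with $\boldsymbol\Gamma_k\ne0$ and to prove $\mathcal R(\hat k)\ge(1-\epsilon)(T+q_k-2d_k)$. Fix $\mathbf b\in\Theta_k$, write $P=P_{k,\mathbf b}$, and put $\delta=\epsilon/2$.

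*Step 1: coordinates.* Under $P$, the vector $\tilde{\mathbf x}=\boldsymbol\Omega_k^{-1/2}(\mathbf x-\mathbf J^{1/2}\mathbf b)$ is standard normal. Also $\mathbf U_k=\mathbf F\tilde{\mathbf x}$, where $\mathbf F=\mathbf A\mathbf W_k\boldsymbol\Omega_k^{1/2}$ and $\mathbf F\mathbf F^\top=\boldsymbol\Gamma_k$.

Let $g_i$ be the positive eigenvalues of $\boldsymbol\Gamma_k$, with $g_1=\gamma_k$. Choose orthonormal vectors $\mathbf a_i$ such that the $\mathbf F\mathbf a_i$ are orthogonal and $\|\mathbf F\mathbf a_i\|^2=g_i$.

Now add $\boldsymbol\Omega_k^{1/2}\sum_i\tau_i\mathbf a_i$ to $\mathbf m$, where the $\tau_i$ are independent of each other and of all other variables. This shifts $\mathbf a_i^\top\tilde{\mathbf x}$ by $\tau_i$. It leaves the other coordinates of $\tilde{\mathbf x}$ and the residual unchanged. The prediction error becomes

$$\hat{\boldsymbol\psi}_k-\boldsymbol\psi=\boldsymbol\xi-\sum_i\tau_i\mathbf F\mathbf a_i,\tag{S.2}$$

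where $\boldsymbol\xi\sim N(0,\mathbf V_k)$ is independent of the $\tau_i$. Any such law is a mixture over $\boldsymbol\beta$, so the risk under it is at most $\mathcal R(\hat k)$.

*Step 2: the quantile.* Let $h(s)=s-\log(1+s)$. For $0<t<1/(2\gamma_k)$, put $s_i=2tg_i/(1-2tg_i)$. By continuity, choose $t$ so that $\sum_ih(s_i)=2L$. Put $B=\sum_ig_is_i$. Since $tg_i(1+s_i)=s_i/2$, Chernoff's bound gives

$$P(\|\mathbf U_k\|^2\ge d_k+B)\le\exp\Big\{-t(d_k+B)+\tfrac12\sum_i\log(1+s_i)\Big\}=e^{-L}.$$

Therefore $B\ge q_k-d_k$.

*Step 3: the alternative.* Choose $s_*=s_*(\delta)$ such that $h(s)\ge(1-\delta/2)s$ for $s>s_*$. Put $s_i'=(1-\delta)s_i$. Take $\tau_i\sim N(0,s_i')$ if $s_i\le s_*$, and $\tau_i=(s_i')^{1/2}$ otherwise. Call the resulting law $Q$.

Under $Q$, the log-likelihood ratio $\ell=\log(dQ/dP)$ of the data is a sum of independent terms.

- For $s_i\le s_*$, the term has mean $h(s_i')/2\le(1-\delta)h(s_i)/2$, by convexity. Its variance is $(s_i')^2/2\le(1+s_*)h(s_i)$, because $h(s)\ge s^2/\{2(1+s)\}$.
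- For $s_i>s_*$, the term has mean $s_i'/2\le(1-\delta/2)h(s_i)/2$ and variance $s_i'\le h(s_i)$.

Thus $E_Q\ell\le(1-\delta/2)L$ and $\operatorname{var}_Q\ell\le2(1+s_*)L$. Splitting according to whether $\ell$ exceeds $(1-\delta/4)L$, we obtain

$$Q(\hat k\ne k)\le\frac{32(1+s_*)}{\delta^2L}+e^{(1-\delta/4)L}P(\hat k\ne k)\le\frac{32(1+s_*)}{\delta^2L}+2e^{-\delta L/4}.$$

This is at most $\delta^2/3$ once $\alpha$ is below a threshold that depends only on $\epsilon$.

*Step 4: the risk.* Under $Q$, the vector (S.2) is normal. Its mean squared length is

$$T-d_k+(1-\delta)B\ge(1-\delta)(T+q_k-2d_k),$$

where we used $d_k\le T$. By (S.1), $\mathcal R(\hat k)\ge(1-\delta)^2(T+q_k-2d_k)$. This proves (i).

**Part (ii).** Write $\mathcal P=\mathcal P(\alpha)$ and $c_k=\max(q_k,2d_k)$. Take $\alpha$ so small that $\alpha^\epsilon<1/2$. Since $d_k\le T$, and since $\|\mathbf U_k\|^2$ under $M_k$ stochastically dominates $\gamma_k\chi_1^2$,

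$$c_k-2d_k\le\mathcal P-T,\qquad c_k\le2\mathcal P,\qquad \gamma_k\le q_k/z_\alpha^2\le2\mathcal P/z_\alpha^2 .\tag{S.3}$$

*Step 1: smoothing the pilot.* We use the randomized smoothing device of Cohen, Rosenfeld and Kolter (2019). Put

$$f_k(\mathbf y)=P\{\tilde k(\mathbf y+\epsilon^{1/2}\mathbf w)=k\mid\mathbf y\}.$$

By the Neyman–Pearson lemma, a test of size $f$ between unit-covariance normal laws at distance $\Delta$ has power at most $\Phi\{\Phi^{-1}(f)+\Delta\}$. Hence, with the residual held fixed, $\Phi^{-1}(f_k)$ is $\epsilon^{-1/2}$-Lipschitz in $\mathbf x$, unless $f_k$ is identically 0 or 1.

Let $\pi_k$ be $\Phi^{-1}(f_k)/z_{\alpha^\epsilon}$, truncated to $[0,1]$. Then:

- $\pi_k$ is Lipschitz in $\mathbf x$ with constant $\epsilon^{-1/2}/z_{\alpha^\epsilon}$;
- $\pi_k=1$ when $f_k\ge1-\alpha^\epsilon$;
- $\pi_k>0$ only when $f_k>1/2$, so at most one $\pi_k$ is positive.

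*Step 2: smoothing (3.2).* Put $\delta=\epsilon/8$. Let $\chi_k=1$ when $\|\mathbf U_k\|\le c_k^{1/2}$, and $\chi_k=0$ when $\|\mathbf U_k\|\ge c_k^{1/2}+\delta\mathcal P^{1/2}$. Let it be linear in $\|\mathbf U_k\|$ in between.

Since $\mathbf A\mathbf W_k^2\mathbf A^\top\preceq\boldsymbol\Gamma_k$, the map $\mathbf x\mapsto\mathbf U_k$ is $\gamma_k^{1/2}$-Lipschitz. By (S.3), $\sigma_k=\pi_k\chi_k$ is Lipschitz in $\mathbf x$ with constant

$$\zeta=\frac{1}{\epsilon^{1/2}z_{\alpha^\epsilon}}+\frac{2^{1/2}}{\delta z_\alpha}.$$

Select $k\ge1$ with probability $\sigma_k$, and select 0 with the remaining probability. Wherever $\sigma_k>0$, (S.3) gives

$$\|\mathbf U_k\|\le2\mathcal P^{1/2},\qquad \|\mathbf U_k\|^2-2d_k\le\mathcal P-T+4\delta\mathcal P .\tag{S.4}$$

*Step 3: the error.* For $k\ge1$, we have $\sigma_k=1$ unless $\|\mathbf U_k\|^2>q_k$ or $1-f_k>\alpha^\epsilon$. Under $P_{k,\mathbf b}$ with $\mathbf b\in\Theta_k$, Markov's inequality bounds the probability of these exceptions by $\alpha+\alpha^{-\epsilon}\operatorname{err}_\epsilon(\tilde k)$. For $k=0$, an error requires $1-f_0>1/2$, and the same bound applies.

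*Step 4: the risk.* Fix $\boldsymbol\beta$. Since $\boldsymbol\eta$ is centred and independent of the data,

$$E\|\hat{\boldsymbol\psi}_{\hat k}-\boldsymbol\psi\|^2=T+\sum_{k\ge1}E\big[\sigma_k\{\|\mathbf U_k\|^2-2\mathbf z^\top\mathbf A^\top\mathbf U_k\}\big].$$

The field $\sigma_k\mathbf A^\top\mathbf U_k$ is bounded and Lipschitz in $\mathbf x$, and $\mathbf A^\top\mathbf U_k$ has divergence $d_k$. Apply the identity $E\{\mathbf z^\top\mathbf g(\mathbf x)\}=E\operatorname{div}\mathbf g(\mathbf x)$ of Stein (1981), conditionally on the residual. The risk equals

$$T+\sum_{k\ge1}E\big[\sigma_k(\|\mathbf U_k\|^2-2d_k)-2(\nabla\sigma_k)^\top\mathbf A^\top\mathbf U_k\big].$$

The sets $\{\sigma_k>0\}$ are disjoint, and $\nabla\sigma_k=0$ almost everywhere outside them. So at almost every point at most one summand is nonzero. This is why $K$ does not enter.

The operator norm of $\mathbf A$ is at most $T^{1/2}\le\mathcal P^{1/2}$. By (S.4), the risk is therefore at most $(1+4\delta+4\zeta)\mathcal P$. Finally, $\zeta\le\epsilon/8$ once $\alpha$ is below a threshold that depends only on $\epsilon$. ∎

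### S3. Proofs of (3.3), Corollary 1 and Propositions 1 and 2

**Inequality (3.3).** The lower bound is contained in (3.1) and (S.3). For the upper bound, Lemma 1 of Laurent and Massart (2000) states that a sum of independent $\chi^2_1$ variables with nonnegative weights $g_i$ exceeds $\sum g_i+2(L\sum g_i^2)^{1/2}+2L\max g_i$ with probability at most $e^{-L}$. Since $\sum g_i^2\le\gamma_kd_k$, this gives $q_k\le2d_k+3\gamma_kL$.

**Corollary 1.** A pilot for noise level 1 yields one for any $\epsilon<1$ with the same error, by adding further noise. If $\kappa_n\to0$, let $\epsilon_n$ and $\alpha_n$ tend to zero so slowly that

$$\alpha_n\le\alpha_0(\epsilon_n),\qquad \kappa_n\log(1/\alpha_n)\to0,\qquad \operatorname{err}_1(\tilde k)/\alpha_n\to0 .$$

Theorem 1(ii) and (3.3) give (i). For (ii), apply Theorem 1(i) with $\epsilon=1/2$ and $\alpha_n=\max\{\operatorname{err}(\hat k),1/n\}$. For large $n$, this gives $\mathcal R(\hat k)/T\ge\kappa_nz_{\alpha_n}^2/4$. ∎

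**Proposition 1.** Here $\mathbf W_1$ is an orthogonal projection of rank $r$, and BIC selects $M_1$ when $\|\mathbf W_1\mathbf x\|^2\le r\log n$. Take $\mathbf m$ in the range of $\mathbf W_1$, with $\|\mathbf m\|^2=(r\log n)/4$ and $\|\mathbf A\mathbf m\|^2=\gamma_1\|\mathbf m\|^2$.

Then $M_1$ is selected whenever $\|\mathbf W_1\mathbf z\|^2\le(r\log n)/4$. This has probability at least $1-4/\log n$. The squared bias of $\hat{\boldsymbol\psi}_1$ is $\gamma_1r(\log n)/4\ge d_1(\log n)/4$. Now apply (S.1). ∎

**Proposition 2.** Suppose that $\kappa_n\to0$. Keep the proposal $k$ of a consistent selector if

$$\|\tilde{\boldsymbol\psi}_0-\tilde{\boldsymbol\psi}_k\|^2\le8(1+c)\tilde T,$$

and use $M_0$ otherwise. The maximum risk is $O(T)$ by (R2), (R3) and the triangle inequality.

Under $M_k$, $\|\mathbf U_k\|^2$ has mean at most $T$ and variance at most $2\gamma T$. So it is at most $2T$ with probability tending to one. By (R1) and (R3), a correct proposal is then kept with probability tending to one.

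Conversely, suppose that $\gamma_k\ge c'T$ along a subsequence, for some $c'>0$ and $k=k_n$. In Step 1 of the lower bound, take $\tau_1=t$ fixed and all other $\tau_i=0$. The likelihood ratio has second moment $e^{t^2}$ under $P$. Hence, under this alternative, it remains true with probability tending to one that $\hat k=k$ and $\|\tilde{\boldsymbol\psi}_k-\hat{\boldsymbol\psi}_k\|^2\le cT$.

Also $\|\boldsymbol\xi\|\le2T^{1/2}$ with probability at least $3/4$. By (S.2), the loss is at least $(t\sqrt{c'}-2-\sqrt c)_+^2T$ with probability at least $1/2$ for large $n$. Since $t$ is arbitrary, the risk is not $O(T)$. ∎

### S4. Proof of Theorem 2

After whitening and rotation, the data consist of $p$ coordinates with free means and $\nu$ centred coordinates. All are independent with variance $\phi$.

**(i)** Under $M_k$, the difference $\hat\phi_k-\hat\phi_0$ has mean zero and variance

$$\frac{2\phi^2r_k}{\nu(\nu+r_k)}\le\frac{2\phi^2r}{\nu^2}.$$

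Choose $a_n\to0$ with $a_n^2\nu/r\to\infty$. Keep the proposal $k$ of a consistent selector if $|\hat\phi_k-\hat\phi_0|\le a_n\hat\phi_0\nu^{-1/2}$, and use $M_0$ otherwise. Chebyshev's inequality gives consistency. Minkowski's inequality gives

$$\{\nu\mathcal R_\phi(\hat k)\}^{1/2}\le2^{1/2}+a_n(1+2/\nu)^{1/2}.$$

The minimax value gives the matching lower bound.

**(ii)** Along a subsequence, $r_k/(\nu+r_k)\ge c>0$ for some $k=k_n$. Take a point of $\Theta_k$ and rescale so that its dispersion is 1. Fix $t>2/c$ and put $s=t\nu^{-1/2}$. Let the alternative have dispersion $\phi'=1-s$, and add independent $N(0,s)$ effects to all $p$ means.

The first $p$ coordinates then keep their null law. The likelihood ratio has null second moment $(1-s^2)^{-\nu/2}\to e^{t^2/2}$. So a consistent selector chooses $k$ with probability tending to one under the alternative.

Under the alternative, $\hat\phi_k$ has mean $\phi'+sr_k/(\nu+r_k)$ and variance at most $2/\nu$. Hence $\hat\phi_k-\phi'\ge(ct-2)\nu^{-1/2}$ with probability at least $1/2$. Thus $\limsup\nu\mathcal R_\phi(\hat k)\ge(ct-2)^2/2$, and $t$ is arbitrary.

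**(iii)** Take $\phi=1$, and let the omitted means have squared length $(r\log n)/2$. Then

$$\mathrm{RSS}_1-\mathrm{RSS}_0=\{1+o_p(1)\}(r\log n)/2,\qquad \mathrm{RSS}_0=\{1+o_p(1)\}n .$$

So $n\log(\mathrm{RSS}_1/\mathrm{RSS}_0)<r\log n$ with probability tending to one, and BIC selects $M_1$. Moreover,

$$\hat\phi_1-1=\{1+o_p(1)\}\frac{r\log n}{2n}+O_p(n^{-1/2}).$$

Hence $\nu(\hat\phi_1-1)^2\to\infty$ in probability. ∎

### S5. Proof of Theorem 3

Write $\omega=\omega(\alpha)$, and let $\omega[u]$ be the same supremum with $D\le u$ in place of $D\le1$.

The function $D(\cdot,\theta')$ is convex and vanishes at $\theta'$. For $s\ge1$, put $\theta_s=\theta'+(\theta-\theta')/s$. Then $D(\theta_s,\theta')\le D(\theta,\theta')/s$ and $\mathbf b_k(\theta)=s\mathbf b_k(\theta_s)-(s-1)\mathbf b_k(\theta')$. Therefore

$$\omega[su]\le2s\,\omega[u]\qquad(s\ge1).\tag{S.5}$$

**Part (i).** Let $\theta'\in\Theta_k$ and $D(\theta,\theta')\le1/10$. Hölder's inequality on $\{\hat k=k\}$ and on its complement gives

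$$0.9\le\{1-D(\theta,\theta')/n\}^n\le P_\theta(\hat k=k)^{1-\lambda}+\alpha^\lambda .$$

Since $\alpha^\lambda=1/e$ and $\lambda\le1/2$, we get $P_\theta(\hat k=k)\ge1/4$. By (5.1), the risk at $\theta$ is at least $\|\mathbf b_k(\theta)\|/4-S$. By (S.5), $\omega[1/10]\ge\omega/20$. This proves (i).

**Part (ii).** Assume $\omega<\infty$ and put $\bar\omega=\omega+S$.

*Step 1: a test between convex sets.* Let $\mathcal C\subset\Theta$ be convex, with $D\ge s$ on $\mathcal C\times\Theta_k$. We claim that some test based on $n/2$ clusters has size at most $\alpha/3$ on $\Theta_k$, and accepts with probability at most $e^{2-s/2}$ on $\mathcal C$. The argument is classical (Le Cam, 1986; Kleijn and van der Vaart, 2006).

Let $\bar p$ and $\bar q$ be finite mixtures of the product densities from $\mathcal C$ and $\Theta_k$, respectively. By convexity, their conditional densities for each cluster, given the earlier ones, belong to the same two classes. Integrating out one cluster at a time gives

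$$\int\bar p^{1-\lambda}\bar q^\lambda\le(1-s/n)^{n/2}\le e^{-s/2}.$$

The set of tests is convex and weak-star compact. By the minimax theorem, some test $\varphi$ satisfies, for all $\theta\in\mathcal C$ and $\theta'\in\Theta_k$,

$$\frac3\alpha E_{\theta'}\varphi+E_\theta(1-\varphi)\le\sup_{\bar p,\bar q}\int\min\Big(\bar p,\frac{3\bar q}\alpha\Big)\le\Big(\frac3\alpha\Big)^\lambda e^{-s/2}\le e^{2-s/2}.$$

This proves the claim if the last bound is at most one. Otherwise, use the test that always accepts.

*Step 2: estimating the bias from the first half.* Fix $\theta_0\in\Theta$. Form a sample of size $n$ in which each entry is an unused observed cluster with probability $1/4$, and a draw from $p_{\theta_0}$ otherwise. Condition on needing at most $n/2$ observed clusters, an event of probability at least $1/2$.

Without the conditioning, this is a sample from $\theta_0+(\theta-\theta_0)/4$. The conditioning at most doubles mean squared errors. Evaluate $4(\hat{\boldsymbol\psi}_k-\hat{\boldsymbol\psi}_0)-3\mathbf b_k(\theta_0)$ on this sample, and round the result to a countable grid within distance $S$. By (5.1), the outcome $\hat{\mathbf b}$ satisfies

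$$E_\theta\|\hat{\mathbf b}-\mathbf b_k(\theta)\|^2\le(128^{1/2}+1)^2S^2\le169S^2 .$$

*Step 3: testing on the second half.* Apply Step 1 to the convex set

$$\mathcal C=\{\theta'':\|\mathbf b_k(\theta'')-\hat{\mathbf b}\|\le\|\hat{\mathbf b}\|/2\},$$

with $s$ the infimum of $D$ on $\mathcal C\times\Theta_k$. Accept if $\mathcal C$ is empty. Let $\mathcal A_k$ be the acceptance event. Conditioning on the first half shows that $P_\theta(\mathcal A_k^c)\le\alpha/3$ on $\Theta_k$.

Now take any $\theta$ with $B_k=\|\mathbf b_k(\theta)\|>6\bar\omega$. If $\|\hat{\mathbf b}-\mathbf b_k(\theta)\|\le B_k/3$, then $\theta\in\mathcal C$ and $\|\mathbf b_k\|\ge B_k/3$ throughout $\mathcal C$. By (S.5), $s\ge B_k/(6\bar\omega)$. Hence

$$P_\theta(\mathcal A_k)\le1521\,S^2/B_k^2+\exp\{2-B_k/(12\bar\omega)\}.$$

It follows that $B_k^2P_\theta(\mathcal A_k)\le C_0^2\bar\omega^2$ for a universal $C_0\ge6$. This bound is trivial when $B_k\le6\bar\omega$.

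*Step 4: the selector.* Let $\mathcal E_k$ be the event that the pilot returns $k$ on both halves. Select $k\ge1$ on $\mathcal E_k\cap\mathcal A_k$, and select 0 otherwise. The error is at most $\alpha$.

If the pilot returns $k$ with probability $\pi_k$, then $P_\theta(\mathcal E_k)=\pi_k^2$. By the Cauchy–Schwarz inequality, the risk is at most

$$S+\sum_{k\ge1}E_\theta\big[\{\|\hat{\boldsymbol\psi}_k-\boldsymbol\psi_k(\theta)\|+B_k1_{\mathcal A_k}\}1_{\mathcal E_k}\big]\le S+(S+C_0\bar\omega)\sum_{k\ge1}\pi_k .$$

Since $\sum_k\pi_k\le1$, this proves (ii).

In the final assertion, necessity follows from (i) at each fixed $\alpha$. Sufficiency follows from (ii), with $\alpha_n\to0$ slowly enough that $\omega_n(\alpha_n)=O(R_n)$ and the pilot error is at most $\alpha_n/3$. ∎

**The example after Theorem 3.** The affinity $\int p_\theta^{1-\lambda}p_{\theta'}^\lambda$ is convex in $\lambda$ and at most one. So $D\le1$ implies $1-\int(p_\theta p_{\theta'})^{1/2}\le L/(2n)$. The total variation distance is then at most $(L/n)^{1/2}$, which gives $\|\mathbf b_k(\theta)\|\le2c(L/n)^{1/2}$.

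## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*, 267–281.

Armstrong, T. B., P. Kline and L. Sun (2024). Adapting to misspecification. arXiv:2305.14265.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

Cai, T. T. and M. G. Low (2005). On adaptive estimation of linear functionals. *Annals of Statistics* 33, 2311–2343.

Casella, G. and G. Consonni (2009). Reconciling model selection and prediction. arXiv:0903.3620.

Claeskens, G. and N. L. Hjort (2003). The focused information criterion. *Journal of the American Statistical Association* 98, 900–916.

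Cohen, J., E. Rosenfeld and J. Z. Kolter (2019). Certified adversarial robustness via randomized smoothing. *International Conference on Machine Learning*.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Guggenberger, P. (2010). The impact of a Hausman pretest on the size of a hypothesis test: the panel data case. *Journal of Econometrics* 156, 337–343.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and A. Nemirovski (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Kleijn, B. J. K. and A. W. van der Vaart (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics* 34, 837–877.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

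Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lee, Y. and K. P. Choi (2026). Generalized AIC for componentwise model selection. *Statistica Sinica*, doi:10.5705/ss.202026.0168.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Pensia, A., V. Jog and P.-L. Loh (2024). The sample complexity of simple binary hypothesis testing. *Conference on Learning Theory*.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. *Journal of the Royal Statistical Society Series B* 41, 276–278.

Vaida, F. and S. Blanchard (2005). Conditional Akaike information for mixed-effects models. *Biometrika* 92, 351–370.

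van der Pas, S. and P. Grünwald (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica* 28, 229–253.

van Erven, T., P. Grünwald and S. de Rooij (2012). Catching up faster by switching sooner. *Journal of the Royal Statistical Society Series B* 74, 361–417.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

Yates, F. (1940). The recovery of inter-block information in balanced incomplete block designs. *Annals of Eugenics* 10, 317–325.
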